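# THE EXACT ARROW CONDITION FOR CONTROLLED SEMIMARTINGALES WITH STATE-INDEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the maximum principle is sufficient for optimality whichever semimartingales drive the system. The data are autonomous with Lipschitz derivatives, the noise coefficient may depend on the control but not on the state, and the gradients of the terminal reward have convex hull $\mathbf R^d$. The criterion is the existence of a function $Q$, homogeneous of degree two, which bounds the curvature of the terminal reward, is concave in the directions where the noise is controlled, and makes the maximized Hamiltonian concave in all directions $(\xi,\partial Q(\xi))$. Arrow's condition is the case $Q=0$, and non-quadratic $Q$ are needed already in the plane. We also treat scalar drift control with a compact control region and a $C^{1,1}$ Hamiltonian. There, sufficiency for all concave terminal rewards and all continuous martingales, each run on its own bounded quadratic variation, is equivalent to Arrow's condition after the Itô differential of a convex function has been added to the running reward.

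**Key words:** Optimal control, semimartingales, sufficient maximum principle, converse theorem, hidden concavity.

**MSC (2020):** 93E20, 49K45, 60G48, 49J52.

## 0 Introduction

The theorems of Mangasarian and Arrow say that a solution of Pontryagin's conditions is optimal if the maximized Hamiltonian and the terminal reward are concave in the state; see Seierstad and Sydsæter [12]. Framstad, Øksendal and Sulem [7] carried this over to jump diffusions, and Framstad [6] to semimartingales. The result in [6] needs no Markov property and no nondegeneracy. This paper asks for its converse: *for which control problems is the maximum principle sufficient regardless of the driving processes?*

For a single driver, concavity can be far from necessary. With nondegenerate additive Brownian noise and bounded Lipschitz data, Delarue [5] shows that the Hamiltonian system has exactly one solution without any concavity. Ma, Wu, Zhang and Zhang [10] give Riccati-type conditions for the well-posedness of scalar non-Markovian systems, some of which are necessary for linear equations with constant coefficients. For more general noise, verification theorems such as those of Song and Wang [13] and Friz, Horst, Theodorakopoulos and Zhang [8] assume convexity. In deterministic control, Zeidan [15] reads the Jacobi condition as the existence of a canonical transformation making the Hamiltonian locally concave-convex. Bansil and Mészáros [1] use linear canonical transformations to uncover global convexity.

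Theorem 1 gives a necessary and sufficient condition for one fixed problem, in any dimension, with no convexity in the control. It assumes autonomous data and a noise coefficient free of the state. Its necessity part also needs a terminal reward whose gradients have convex hull $\mathbf R^d$. The condition contains Arrow's condition and its linear transforms, and is strictly weaker.

Theorem 2 concerns scalar drift control and only the drivers used in the portfolio example of [6], namely a continuous martingale with its bracket as the clock. Under the regularity stated there, sufficiency for all these drivers and all concave terminal rewards forces Arrow's condition up to an Itô differential.

Both converses rest on a random horizon. By ending the problem, with small probability, in states where the costate is very large, one can turn a prescribed path of the costate into an extremal. The remaining tools are borrowed. The value function in the proof of Theorem 1 is an available storage in the sense of Willems [14]. Homogeneous non-quadratic certificates are familiar from the stability theory of switched systems [11], [4]. We also use half-relaxed limits [2] and proximal calculus [3].

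Section 1 proves the characterization. Section 2 draws consequences and treats continuous martingales, and Section 3 has two examples.

## 1 The main result

The *data* are a measurable space $U$ and measurable functions $b:\mathbf R^d\times U\to\mathbf R^d$, $\sigma:U\to\mathbf R^{d\times n}$, $f:\mathbf R^d\times U\to\mathbf R$ and $g:\mathbf R^d\to\mathbf R$. A dot denotes the Euclidean inner product of vectors or matrices. For $p\in\mathbf R^d$ and $q\in\mathbf R^{d\times n}$, put

$$H(x,u,p,q)=f(x,u)+p\cdot b(x,u)+q\cdot\sigma(u),\qquad \hat H(x,p,q)=\sup_{u\in U}H(x,u,p,q).\tag{1}$$

Throughout the paper we assume:

- $b,f,g$ are $C^1$ in $x$. For some constant $L$, we have $|b_x|\le L$, and $b_x,f_x,\nabla g$ are $L$-Lipschitz in $x$.
- The supremum in (1) is always attained.

A *driver* is a filtered probability space on some $[0,T]$, satisfying the usual conditions, with three adapted processes starting at zero:

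- a bounded continuous increasing process $A$;
- an $\mathbf R^n$-valued square integrable martingale $Z$;
- an $\mathbf R^d$-valued semimartingale $N$ with $\sup|N|\in L^2$.

Unlike in [6], $Z$ and $N$ may jump at fixed times. The state and the performance criterion are

$$dX=b(X,u)\,dA+\sigma(u)\,dZ+dN,\quad X(0)=x_0,\qquad J(u)=\mathbb E\Big[\int_0^Tf(X,u)\,dA+g(X(T))\Big].\tag{2}$$

A predictable $U$-valued process $u$ is *admissible* if

$$\mathbb E\Big[\int_0^T\big(|b(0,u)|^2+|f_x(0,u)|^2+|f(0,u)|\big)dA+\int_0^T|\sigma(u)|^2\,d\operatorname{tr}\langle Z\rangle\Big]<\infty .$$

Then $\sup|X|\in L^2$ and $J(u)$ is finite. The *adjoint process* is the càdlàg adapted $p$ with $\sup|p|\in L^2$ such that

$$p+\int_0^\cdot H_x(X,u,p)\,dA\ \text{ is a martingale},\qquad p(T)=\nabla g(X(T)).\tag{3}$$

Note that $H_x$ does not involve $q$. Put $B=A+\operatorname{tr}\langle Z\rangle$, and write $dA=\alpha\,dB$ and $d\langle p,Z\rangle=\kappa\,dB$. We call $u$ an *extremal* if, $dB\times d\mathbf P$-a.e., $u(t)$ maximizes

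$$v\mapsto\alpha\big[f(X(t^-),v)+p(t^-)\cdot b(X(t^-),v)\big]+\kappa\cdot\sigma(v).\tag{4}$$

Where $\alpha>0$, this says that $u$ maximizes $H$ with $q=\kappa/\alpha$. The set $\{\alpha=0\}$ carries the noise which is singular to $dA$, cf. [6, Section 2.2]. The maximum principle is *sufficient* for a driver if, for every $x_0$, every extremal maximizes $J$.

For $Q:\mathbf R^d\to(-\infty,\infty]$ with $Q(\xi)<\infty$, the proximal subdifferential $\partial Q(\xi)$ consists of the $\eta$ such that, for some $C$,
$$Q(\xi')\ge Q(\xi)+\eta\cdot(\xi'-\xi)-C|\xi'-\xi|^2\quad\text{for $\xi'$ near $\xi$.}$$

A *gauge* for the data is a lower semicontinuous $Q:\mathbf R^d\to(-\infty,\infty]$, with $Q(0)=0$ and $Q(s\xi)=s^2Q(\xi)$ for $s>0$, such that whenever $Q(\xi)<\infty$:

- **(G1)** $s\mapsto\hat H(x+s\xi,\,p+s\eta,\,q)$ is concave on $\mathbf R$, for all $x,p,q$ and all $\eta\in\partial Q(\xi)$;
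- **(G2)** $s\mapsto g(x+s\xi)-s^2Q(\xi)$ is concave on $\mathbf R$, for all $x$;
- **(G3)** $Q(\xi+w)+Q(\xi-w)\le2Q(\xi)$ for all $w$ in $\mathcal V=\{(\sigma(v)-\sigma(u))z:\ u,v\in U,\ z\in\mathbf R^n\}$.

Thus $Q=0$ is a gauge exactly when $g$ and all the $\hat H(\cdot,p,q)$ are concave.

**THEOREM 1.**

*a) If there is a gauge, then the maximum principle is sufficient for every driver.*

*b) Conversely, assume that*
$$\operatorname{conv}\nabla g(\mathbf R^d)=\mathbf R^d,\tag{5}$$
*which holds for instance if $g(x)/|x|\to-\infty$ as $|x|\to\infty$. If the maximum principle is sufficient for every driver, then there is a gauge.*

*Proof.* Call $(x,p,q,u)$ a *contact point* if $H(x,u,p,q)=\hat H(x,p,q)$. Given a contact point and $v\in U$, put

$$\begin{aligned}\beta(\xi)&=b(x+\xi,v)-b(x,u),\\ e(\xi)&=H(x+\xi,v,p,q)-\hat H(x,p,q)-\xi\cdot H_x(x,u,p),\\ G_x(\xi)&=g(x+\xi)-g(x)-\xi\cdot\nabla g(x).\end{aligned}$$

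Then $|G_x(\xi)|\le\frac L2|\xi|^2$, and for every $\eta$,

$$e(\xi)+\eta\cdot\beta(\xi)=H(x+\xi,v,p+\eta,q)-\hat H(x,p,q)-\xi\cdot H_x(x,u,p)-\eta\cdot b(x,u).\tag{6}$$

Let $u$ be an extremal with state $X$, and let $v$ be admissible with state $X+\xi$. Write $\beta_t,e_t$ for the functions above at time $t$. Then
$$d\xi=\beta_t(\xi)\,dA+(\sigma(v)-\sigma(u))\,dZ,\qquad \xi(0)=0.$$
The product rule for $p\cdot\xi$ gives, as in [6],

$$J(v)-J(u)=\mathbb E\Big[\int_0^Te_t(\xi)\,dA+G_{X(T)}(\xi(T))+\int_{\{\alpha=0\}}\kappa\cdot(\sigma(v)-\sigma(u))\,dB\Big].\tag{7}$$

The last integral is nonpositive by (4).

**Part a).** Let $\eta\in\partial Q(\xi)$. At a contact point, the concave function in (G1) lies above the differentiable function $s\mapsto H(x+s\xi,u,p+s\eta,q)$ and touches it at $s=0$. They therefore have the same tangent there, and (6) yields

$$e(\xi)+\eta\cdot\beta(\xi)\le0\qquad\text{for }\eta\in\partial Q(\xi).\tag{8}$$

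By (G2), $Q\ge G_x\ge-\frac L2|\cdot|^2$. In view of (7), it remains to show

$$\mathbb E\Big[\int_0^Te_t(\xi)\,dA+Q(\xi(T))\Big]\le0.\tag{9}$$

For smooth $Q$ this follows from Itô's formula, (8) and (G3). In general we regularize.

Let $\bar a$ bound $A(T)$. Put $\lambda(a)=\lambda e^{(2L+4)a}$, with $\lambda>0$ so small that $2L\lambda(a)\le1$ for $a\le\bar a+1$, and define

$$W(a,\xi)=\min_{\xi'}\Big\{Q(\xi')+\frac{|\xi-\xi'|^2}{2\lambda(a)}\Big\}.$$

This function is locally Lipschitz, with $-L|\xi|^2\le W\le C_\lambda|\xi|^2$ and $|\nabla_\xi W|\le C_\lambda|\xi|$. It increases to $Q$ as $\lambda\searrow0$. Being an infimum of translates of $Q$ plus constants, it inherits (G3). By continuity, it is concave on every translate of the range of every $\sigma(v)-\sigma(u)$.

At a point of differentiability of $W$, let $\xi'$ be the minimizer and $r=|\xi-\xi'|$. Then
$$\nabla_\xi W=\frac{\xi-\xi'}{\lambda(a)}\in\partial Q(\xi'),\qquad W_a=-\frac{(L+2)r^2}{\lambda(a)}.$$
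Moreover $|\beta_t(\xi)-\beta_t(\xi')|\le Lr$ and $|e_t(\xi)-e_t(\xi')|\le c_t(\xi)r+Lr^2$, where
$$c_t(\xi)=|f_x(X,v)|+|f_x(X,u)|+2L|p|+L|\xi|.$$
Using (8) at $\xi'$, we get

$$W_a+\nabla_\xi W\cdot\beta_t(\xi)+e_t(\xi)\le-\frac{r^2}{\lambda(a)}+c_t(\xi)r\le\lambda(a)\,c_t(\xi)^2.\tag{10}$$

Let $W^\delta$ be a mollification of $W$ in $(a,\xi)$ at scale $\delta<1$. It satisfies (10) everywhere, up to an error $C_\lambda\delta(1+|\xi|+c_t(\xi))^2$, and it has the concavity of $W$.

Apply Itô's formula to $W^\delta(A,\xi)$. The second order term and the jump corrections are nonpositive by that concavity. The stochastic integral is a martingale, since $\sup|\xi|\in L^2$. As $c_t(\xi(t))\in L^2(dA\times d\mathbf P)$, letting $\delta\to0$ gives
$$\mathbb E\Big[\int_0^Te_t(\xi)\,dA+W(A(T),\xi(T))\Big]\le C\lambda,$$
with $C$ independent of $\lambda$. Monotone convergence gives (9).

**Part b).** *Step 1: an auxiliary problem.* A *plan* moves a vector $\xi$ in finitely many stages $j=0,\dots,m-1$. In stage $j$ one chooses:

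- a contact point $(x_j,p_j,q_j,u_j)$, an action $v_j\in U$ and a duration $a_j\ge0$;
- a vector $w_j=(\sigma(v_j')-\sigma(u_j'))z_j\in\mathcal V$.

The vector follows $\dot\xi=\beta(\xi)$ for the time $a_j$, earning $\int e(\xi)$. It then jumps by $\pm w_j$ according to a fair coin. At the end one chooses $x_m$ and earns $G_{x_m}(\xi)$. Each choice may depend on the earlier coins.

Let $\Phi(\xi)$ be the supremum of the expected earnings from the initial value $\xi$. The earnings of a fixed plan are continuous in $\xi$, so $\Phi$ is lower semicontinuous. Using the empty plan, or putting one stage in front of other plans, we obtain

$$\Phi\ge G_x,\qquad \Phi(\xi(0))\ge\int_0^ae(\xi(t))\,dt+\Phi(\xi(a)),\qquad 2\Phi(\xi)\ge\Phi(\xi+w)+\Phi(\xi-w)\tag{11}$$

for all $x$, all solutions of $\dot\xi=\beta(\xi)$, and all $w\in\mathcal V$.

*Step 2: $\Phi(0)=0$.* Fix a plan with $m\ge1$ and start it at $\xi=0$. We build a driver and an extremal for which (7) is close to its expected earnings.

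Let $T=m$ and $p_m=\nabla g(x_m)$, and lay out the plan in time as follows.

- $(X^\circ,p^\circ,q^\circ)=(x_j,p_j,q_j)$ on $[j,j+1)$, and $(X^\circ,p^\circ)(T)=(x_m,p_m)$.
- $A^\circ$ grows at rate $2a_j$ on $[j,j+\frac12]$ and is flat elsewhere.
- $Z^\circ$ is constant except for the jump $\pm z_j$ at time $j+\frac34$, when the $j$th coin is tossed.
- $(u,v)$ equals $(u_j,v_j)$ on $(j,j+\frac12]$ and $(u_j',v_j')$ on $(j+\frac12,j+1]$.

Let $\mu$ be Lebesgue measure on $(0,T]$ plus unit masses at $1,\dots,m$. For small $\epsilon>0$, put $S(t)=1-\epsilon\mu((0,t])$. Let $\theta\in(0,T]\cup\{\infty\}$ be independent of the coins, with $\mathbf P(\theta>t)=S(t)$. Write $I=\int_0^\cdot H_x(X^\circ,u,p^\circ)\,dA^\circ$, and define $\pi$ and $M$ by

$$\epsilon\,\pi\,d\mu=-d(Sp^\circ)-S\,dI,\qquad \epsilon M\,d\mu=S\,q^\circ\,dA^\circ.\tag{12}$$

For fixed $\epsilon$ these are bounded, and they depend only on the coins tossed so far.

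At time $\theta$, draw $\zeta$ uniformly from the $2n$ signed unit coordinate vectors of $\mathbf R^n$. Then draw a point $y$ from a fixed finite set, so that $\nabla g(y)$ has conditional mean $\pi(\theta)+nM(\theta)\zeta$. This is possible because, by (5), every bounded set lies in the convex hull of finitely many gradients. Define

$$A=A^\circ(\cdot\wedge\theta),\qquad Z=Z^\circ(\cdot\wedge\theta)+\zeta1_{[\theta,T]},\qquad (X,p)=\begin{cases}(X^\circ,p^\circ)&\text{before }\theta,\\(y,\nabla g(y))&\text{from }\theta\text{ on},\end{cases}$$

and $N=X-x_0-\int b(X,u)\,dA-\int\sigma(u)\,dZ$. Take the filtration which reveals the coins, $\theta$ and $(\zeta,y)$ as they occur. This is a driver, and $X$ is the state under $u$.

Given all the coins, the process $p+I(\cdot\wedge\theta)$ is deterministic before $\theta$ and constant afterwards. Its conditional mean is
$$S\,(p^\circ+I)+\int_0^\cdot(\pi+I)\,\epsilon\,d\mu,$$
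which is constant by (12). It is therefore a martingale, and (3) holds.

The only common jump of $p$ and $Z$ occurs at $\theta$, where $\Delta p\,\zeta^\top$ has conditional mean $M(\theta)$. Hence
$$d\langle p,Z\rangle=1_{\{t\le\theta\}}\,\frac{\epsilon M\,d\mu}{S(t^-)}=q^\circ\,dA.$$
So $u$ is an extremal, and the last integral in (7) vanishes. By hypothesis $J(v)\le J(u)$.

On $\{\theta=\infty\}$, the random variable in (7) equals the earnings of the plan. The complement has probability $2m\epsilon$. There the variable is bounded independently of $\epsilon$, since $\xi$ is, and since the bound on $G_y$ does not depend on $y$. Letting $\epsilon\to0$, we find that the expected earnings are nonpositive. With (11) this gives $\Phi(0)=0$.

*Step 3: blow-up at the origin.* Put $\Phi_\epsilon(\xi)=\epsilon^{-2}\Phi(\epsilon\xi)$ and

$$Q(\xi)=\liminf_{\epsilon\searrow0,\ \xi'\to\xi}\Phi_\epsilon(\xi').$$

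Then $Q$ is lower semicontinuous, positively homogeneous of degree two, and at least $-\frac L2|\xi|^2$. By Step 2, $Q(0)=0$.

Suppose $Q(\xi)<\infty$, and choose $\epsilon_k\to0$ and $\xi_k'\to\xi$ with $\Phi_{\epsilon_k}(\xi_k')\to Q(\xi)$. Since $\mathcal V$ is a cone, the third inequality in (11) passes to the limit and gives (G3).

Next, mollify the inequality $G_x(\epsilon_k\xi_k')\le\Phi(\epsilon_k\xi_k')$ in $x$ and divide by $\epsilon_k^2$. In the limit, every mollification of $g$ has second derivative at most $2Q(\xi)$ in the direction $\xi$. This gives (G2).

For (G1), fix $q$. On bounded sets of $(x,p)$, the gradients of the functions $H(\cdot,u,\cdot,q)$ are Lipschitz uniformly in $u$. So $\hat H$ is locally semiconvex in $(x,p)$, and hence locally Lipschitz. Where it is differentiable, its gradient is $(H_x,b)$ evaluated at any maximizer.

If $\tilde\eta\in\partial\Phi(\tilde\xi)$, the second inequality in (11) with $a\to0$ gives $e(\tilde\xi)+\tilde\eta\cdot\beta(\tilde\xi)\le0$. Maximizing (6) over $v$, we obtain

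$$\hat H(x+\tilde\xi,p+\tilde\eta,q)\le\hat H(x,p,q)+\tilde\xi\cdot\hat H_x(x,p,q)+\tilde\eta\cdot\hat H_p(x,p,q)\quad\text{for a.e. }(x,p).\tag{13}$$

Now let $\eta\in\partial Q(\xi)$. For large $C$, the function $\xi'\mapsto Q(\xi')-\eta\cdot\xi'+C|\xi'-\xi|^2$ has $\xi$ as its unique minimizer on a small closed ball about $\xi$. Let $\xi_k$ be a minimizer on this ball when $Q$ is replaced by $\Phi_{\epsilon_k}$. Comparison with $\xi_k'$ and the definition of $Q$ show that $\xi_k\to\xi$. Hence $\eta_k=\eta-2C(\xi_k-\xi)\to\eta$, and $\epsilon_k\eta_k\in\partial\Phi(\epsilon_k\xi_k)$ for large $k$.

Insert $(\epsilon_k\xi_k,\epsilon_k\eta_k)$ into (13), mollify in $(x,p)$, divide by $\epsilon_k^2$ and pass to the limit. Every mollification of $\hat H$ is then concave in the direction $(\xi,\eta)$, and so is $\hat H$. $\square$

## 2 Ramifications

### 2.1 When Arrow's own condition is necessary

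**COROLLARY 1.** *Assume that (5) holds, that $\mathcal V$ spans $\mathbf R^d$, and that $g$ is affine on some nonempty open set. Then the maximum principle is sufficient for every driver if and only if $g$ and all the $\hat H(\cdot,p,q)$ are concave.*

*Proof.* We show that a gauge must vanish. By (G2), $Q\ge0$. If $Q(\xi)<\infty$ and $w\in\mathcal V$, then (G3) makes $k\mapsto Q(\xi+kw)$ a finite, concave, nonnegative sequence on $\mathbf Z$. Such a sequence is constant. Starting from $Q(0)=0$, we get $Q=0$ on the span of $\mathcal V$. $\square$

### 2.2 A scalar state

**COROLLARY 2.** *Let $d=1$, assume (5), and suppose that $b$ or $\sigma$ depends on $u$. Then the maximum principle is sufficient for every driver if and only if there is a constant $P$, with $P\le0$ if $\sigma$ is nonconstant, such that*
$$x\mapsto\hat H(x,p+Px,q)\qquad\text{and}\qquad x\mapsto g(x)-\tfrac12Px^2$$
*are concave for all $p,q$.*

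*Proof.* The condition says that $\frac12P\xi^2$ is a gauge. Conversely, let $Q$ be a gauge.

Suppose $Q=\infty$ off the origin. Then (G3) makes $\sigma$ constant. Also $\partial Q(0)=\mathbf R$, so (G1) makes the convex function $\hat H(x,\cdot,q)$ affine, and $b$ does not depend on $u$. This was excluded.

So $Q(\xi)<\infty$ for $\xi=1$ or $\xi=-1$, and we take $P=2Q(\xi)$. If $\sigma$ is nonconstant, (G3) with $w=\xi$ gives $P\le0$. $\square$

### 2.3 On the hypotheses

Part a) of Theorem 1 uses (G1) only on lines through the points $(X(t),p(t),q(t))$. As in [6], it can therefore be checked along a given extremal.

Condition (5) cannot be dropped from part b). Let $d=1$, $U=[-1,1]$, $b=u+\sin x$ and $\sigma=f=g=0$. Every control is optimal. But $\hat H=|p|+p\sin x$ is not concave along all lines of any one slope, so the proof of Corollary 2 shows that there is no gauge.

If (5) holds and $\nabla g(x)=o(|x|)$, part b) needs only drivers in which $N$ is a bounded *martingale*. Indeed, the graph of $\nabla g$ then lies in no half-space, so its convex hull is $\mathbf R^{2d}$. In Step 2 we may therefore also give $y$ the conditional mean $\ell(\theta)$, where
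$$\epsilon\,\ell\,d\mu=-d(SX^\circ)+S\,b(X^\circ,u)\,dA^\circ.$$
The computation made for $p$ shows that $X-\int b\,dA$ is a martingale, and hence so is $N$.

### 2.4 Continuous martingales on their own clock

Now let $d=1$ and $\sigma=0$, so that $Z$ and $q$ drop out. A *martingale driver* is one for which $N$ is a continuous martingale and $A=[N,N]$, as in [6, Section 3]. This class is much smaller than before: in the time scale $A$, the noise is always a stopped Brownian motion.

**THEOREM 2.**

*Let $U$ be a compact metric space, and let $b,f,b_x,f_x$ be jointly continuous. Suppose that $b$ depends on $u$ and that $\hat H$ has a locally Lipschitz gradient. The following are equivalent.*

*i) The maximum principle is sufficient for every martingale driver and every deterministic concave $g$ with Lipschitz derivative.*

*ii) There is a convex $\varphi\in C^2(\mathbf R)$ such that, for every $p$,*
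$$k_p(x)=\hat H\big(x,\,p+\varphi'(x)\big)+\tfrac12\varphi''(x)\quad\text{is concave in }x.\tag{14}$$

*In i) it is enough to consider $g$ with bounded derivative.*

The function $k_p$ is the maximized Hamiltonian for the running reward $f+b\varphi'+\frac12\varphi''$. So (14) is Arrow's condition after adding the drift of $\varphi(X)$.

*Proof.* **ii) implies i).** By (14), $\varphi''$ is locally Lipschitz. Let $X$ and $Y=X+\xi$ be as in (7), and put
$$D=\varphi(Y)-\varphi(X)-\varphi'(X)\xi\ge0.$$
Since $d[X,X]=dA$, the process $X$ spends no $dA$-time where $\varphi'''$ fails to exist. The Itô–Tanaka formula shows that the $dA$-drift of $D+\int e_t\,dA$ is

$$H\big(Y,v,\tilde p+\varphi'(Y)\big)+\tfrac12\varphi''(Y)-k_{\tilde p}(X)-k_{\tilde p}'(X)\,\xi,\qquad\text{where }\tilde p=p-\varphi'(X).$$

This is at most $k_{\tilde p}(Y)-k_{\tilde p}(X)-k'_{\tilde p}(X)\xi\le0$. Localizing and using $D\ge0=D(0)$, we get $\mathbb E\int e_t\,dA\le0$. As $G\le0$, (7) gives $J(v)\le J(u)$.

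**i) implies ii).** Let $\hat u(x,p)$ be a Borel maximizer of $H$. At $\hat u$ we have $b=\hat H_p$ and $H_x=\hat H_x$. Write $c_0=\hat H_{xx}$, $c_1=\hat H_{xp}$ and $c_2=\hat H_{pp}\ge0$ where $\nabla\hat H$ is differentiable, and set them to zero elsewhere. Let $\mathcal P$ be the set of $p$ such that $\nabla\hat H$ is differentiable at $(x,p)$ for a.e. $x$. It has full measure.

A *test* from $x_0$ is defined on the space of Brownian paths $X$ starting at $x_0$. It consists of:

- a bounded stopping time $\tau$, such that $|X|\le R$ on $[0,\tau]$ for some constant $R$;
- an adapted càdlàg step process $p$, with finitely many values in $\mathcal P$ and a bounded number of jumps;
- a bounded predictable process $\eta$.

By Girsanov's theorem we give $X$ the drift $\hat H_p(X,p)$ up to $\tau$. Under the new measure, with the $c_i$ evaluated at $(X,p)$, put

$$\dot\xi=c_1\xi+c_2\eta,\quad\xi(0)=\xi_0,\qquad \mathcal S(\xi_0)=\mathbb E\int_0^\tau(c_0\xi^2-c_2\eta^2)\,dt.\tag{15}$$

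Steps 1 and 2 show that $\mathcal S(0)\le0$ for every test. Fix a test with $\tau>0$ and a small $\epsilon>0$. Constants $C,c>0$ may depend on the test and on $b,f$, but not on $\epsilon$ or on the parameters $h,\delta,K$ below.

*Step 1: short extremals with large costates.* Let $h,\delta\in(0,\frac12)$ and $K>0$. Take a smooth even concave $g$ with $|g''|\le2K/\delta$, such that $g'=0$ for $|x|\le R+2-\frac\delta2$ and $|g'|=K$ for $|x|\ge R+2+\frac\delta2$. Put $\Delta=\{x:||x|-R-2|<\delta\}$.

Let $X^+$ be a Brownian motion from $x\in[-R,R]$. Let $\tau^+$ be the earliest of three times: its exit from $(-R-3,R+1)$, the first $t\ge h$ with $X^+(t)\notin\Delta$, and $2h$. Consider

$$p^+(t)=g'(X^+(\tau^+))+\int_t^{\tau^+}\big[\hat H_x(X^+,p^+)+\hat H_p(X^+,p^+)\,z\big]ds-\int_t^{\tau^+}z\,dX^+.$$

Here $|\hat H_p|\le C$ and $|\hat H_x|\le C+L|p|$. By Lepeltier and San Martín [9], a scalar Brownian backward equation with square integrable terminal value, whose generator is continuous and of linear growth in $(p,z)$, has a minimal square integrable solution. That solution is a monotone limit of solutions of Lipschitz equations, so it can be taken measurable in $x$.

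Change measure so that $X^+$ has drift $\hat H_p(X^+,p^+)$. Then $\hat u(X^+,p^+)$ is an extremal on $[0,\tau^+]$ with adjoint $p^+$. The density and its inverse have second moments at most $C$. So Cauchy–Schwarz and the corresponding Brownian estimates give, uniformly in $x$,

$$\mathbf P\big(X^+(\tau^+)=-R-3\big)\ge c(h)>0,\qquad\mathbf P\big(X^+(\tau^+)\in\Delta\big)\le Ce^{-ch/\delta^2}.$$

The first event contains an exit to the left before time $h$. The second requires $X^+$ to stay in $\Delta$ throughout $[h,2h]$.

We have $g'(X^+(\tau^+))\ge0$, and its mean $\gamma$ is at least $c(h)K$. Solving the linear equation (3) shows that $p^+$ is bounded and that
$$\pi^+(x):=p^+(0)\ge e^{-L}\gamma-C,\qquad \mathbb E|p^+(t\wedge\tau^+)|\le e^L\gamma+C.$$
Define $X^-,\tau^-,p^-,\pi^-$ in the same way with the interval $(-R-1,R+3)$. Choosing $h$ small, then $\delta$ small, then $K$ large, we obtain for all $|x|\le R$

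$$\pm\pi^\pm(x)\ge\frac1\epsilon,\qquad\mathbb E\Big[\int_0^{\tau^\pm}(1+|p^\pm|)\,dt+\frac K\delta1_\Delta(X^\pm(\tau^\pm))\Big]\le\epsilon\,|\pi^\pm(x)|.\tag{16}$$

*Step 2: $\mathcal S(0)\le0$.* Redefine $p=0$ from time $\tau$ on. Put $I=\int_0^{\cdot\wedge\tau}\hat H_x(X,p)\,dt$, and let $V^+-V^-$ be the Jordan decomposition of $p-p(0)+I$. Its total variation is at most $C$. Define increasing processes $\Lambda^\pm$, starting at zero, by

$$d\Lambda^\pm=\frac{S(t^-)\,dV^\mp}{|\pi^\pm(X(t))-p(t)|},\qquad S=1-\Lambda^+-\Lambda^-.$$

For small $\epsilon$, (16) gives $S\ge1-C\epsilon$ and $\int|\pi^\pm|\,d\Lambda^\pm\le C$. Moreover,

$$d(Sp)+S\,dI+\pi^+d\Lambda^++\pi^-d\Lambda^-=0.\tag{17}$$

Enlarge the space with a time $\theta$ and a sign, such that $\mathbf P(\theta\in dt,\pm\mid X)=d\Lambda^\pm(t)$ and $\theta=\infty$ with the remaining probability. Let $(\tilde X,\tilde p)$ equal $(X,p)$ before $\theta$. If $\theta=\infty$, stop at $\tilde\tau=\tau$. Otherwise continue from $X(\theta)$ with a conditionally independent copy of $(X^\pm,p^\pm)$, and stop at $\tilde\tau=\theta+\tau^\pm$. Use the filtration which reveals $\tilde X$, $\theta$ and the sign as they occur.

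Since $\Lambda^\pm$ are adapted, observing $\theta$ and the sign preserves the martingales of $X$. So $N=\tilde X-x_0-\int_0^{\cdot\wedge\tilde\tau}\hat H_p(\tilde X,\tilde p)\,dt$ is a continuous martingale with bounded bracket $A(t)=t\wedge\tilde\tau$.

By (17), conditioning on $X$ as we did on the coins in Section 1, the process $\tilde p+\int\hat H_x\,dA$ is a martingale up to $\theta$. By Step 1 it is one afterwards. Finally $\tilde p(\tilde\tau)=g'(\tilde X(\tilde\tau))$, because $g'=0$ on $[-R,R]$. Thus $u=\hat u(\tilde X(t),\tilde p(t^-))$ is an extremal, and by i) it is optimal.

For small $s>0$, let a competitor with state $Y=\tilde X+\xi^s$ use $v=\hat u(Y,p(t^-)+s\eta)$ up to $\theta\wedge\tau$, and $v=u$ afterwards. Up to $\theta\wedge\tau$,

$$\begin{aligned}\dot\xi^s&=\hat H_p(X+\xi^s,p+s\eta)-\hat H_p(X,p),\\ e_t&=(\hat H-s\eta\hat H_p)(X+\xi^s,p+s\eta)-\hat H(X,p)-\xi^s\hat H_x(X,p).\end{aligned}$$

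Now $\nabla\hat H$ is differentiable at $(X(t),p(t))$ for a.e. $t$. Hence, boundedly as $s\to0$,
$$\xi^s/s\to\xi,\qquad e_t/s^2\to\tfrac12(c_0\xi^2-c_2\eta^2),$$
where $\xi$ solves (15) with $\xi_0=0$.

After $\theta$ we have $|\xi^s|\le Cs$ and $e_t\ge-Cs^2(1+|\tilde p|)$. Once $Cs<\delta/2$, the terminal term in (7) is at least $-Cs^2(K/\delta)1_\Delta(\tilde X(\tilde\tau))$. So (7) and (16) give

$$0\ge\tfrac12\,\mathbb E\int_0^\tau S\,(c_0\xi^2-c_2\eta^2)\,dt-C\epsilon\sum_\pm\mathbb E\int|\pi^\pm|\,d\Lambda^\pm\ge\tfrac12\mathcal S(0)-C\epsilon.$$

As $\epsilon$ was arbitrary, $\mathcal S(0)\le0$.

*Step 3: construction of $\varphi$.* Let $P(x)$ be the supremum of $\mathcal S(1)$ over all tests from $x$. Taking $\tau=0$ shows $P\ge0$.

Tests can be concatenated. On the event that a test ends at a given point $y$, we may continue with a test from $y$ whose $\eta$ is multiplied by $\xi(\tau)$. This adds $\mathbb E[\xi(\tau)^2;X(\tau)=y]$ times the value $\mathcal S(1)$ of the second test.

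We first show that $P$ is finite. Since $b$ depends on $u$, the function $\hat H(x,\cdot)$ is not affine for $x$ in some interval. So for some $p\in\mathcal P$, we have $c_2(\cdot,p)>0$ on a set of positive measure. Use this constant $p$, with $\eta=1$ and $\xi_0=0$. Stop at the first visit to $y$ after time 1, at time 2, or on leaving a large interval, whichever comes first. With positive probability the test ends at $y$ with $\xi>0$. Concatenation and Step 2 then force $P(y)<\infty$.

Now fix any $p\in\mathcal P$ and a locally bounded Borel function $\Pi$, and put
$$\mathcal Lw=\tfrac12w''+\hat H_p(\cdot,p)w'+2(c_1+c_2\Pi)w,\qquad \rho=c_0-c_2\Pi^2.$$
Start at $x$ in a short interval $(l,r)$, with $\xi_0=1$ and $\eta=\Pi(X)\xi$. Run until the exit time $\tau$, truncated at a large constant, and concatenate at $l$ and $r$. For a short interval, $\tau$ has the exponential moments needed to remove the truncation. We get

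$$P(x)\ge\mathbb E\Big[\int_0^\tau\rho(X)\,\xi^2\,dt+P(X(\tau))\,\xi(\tau)^2\Big]=w(x),$$

where, by the Feynman–Kac formula, $w\in C^{1,1}$ solves $\mathcal Lw+\rho=0$ and agrees with $P$ at $l$ and $r$.

Locally, choose $C^{1,1}$ functions with $\mathcal Lw_0+\rho=0$, $\mathcal Lw_1=\mathcal Lw_2=0$, $w_1>0$ and $(w_2/w_1)'>0$. The last inequality says that $(P-w_0)/w_1$ is a concave function of $w_2/w_1$. Therefore $P$ is locally Lipschitz, $P''$ is a measure, and $\mathcal LP+\rho\le0$.

In particular $P$ is locally bounded, so we may take $\Pi=P$. This gives

$$\tfrac12P''+\hat H_pP'+c_0+2c_1P+c_2P^2\le0\tag{18}$$

as measures in $x$, for each $p\in\mathcal P$. So the singular part of $P''$ is nonpositive, and (18) holds for its density at a.e. $(x,p)$.

Let $\varphi''=P$. The map $(x,p)\mapsto(x,p+\varphi'(x))$ preserves Lebesgue measure. Hence, for a.e. $p$, the chain rule identifies $k_p''$ with the left side of (18) at $(x,p+\varphi'(x))$, and $k_p''\le0$. By continuity, (14) holds for all $p$. $\square$

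## 3 Two examples

### 3.1 A problem which needs a non-quadratic gauge

Let $d=2$, $U=\mathbf R^2$ and $x^\perp=(-x_2,x_1)$. Take

$$b=x^\perp+u,\qquad\sigma=0,\qquad f=k(x)-\tfrac12|u|^2,\qquad g=-\tfrac12|x|^2,$$

so that $\hat H=k(x)+p\cdot x^\perp+\frac12|p|^2$. Let $\chi$ be a smooth compactly supported function with values in $[0,1]$, equal to 1 near the origin, and put

$$k(x)=-\tfrac{15}{32}|x|^2-\chi\Big(\frac xR\Big)\cos x_1-\chi\Big(\frac{x-y}R\Big)\cos x_2 .$$

Here $y=(y_1,0)$ is so far out that the two cutoffs have disjoint supports. Write $\xi=r(\cos\vartheta,\sin\vartheta)$. We have
$$\max(\cos^2\vartheta,\sin^2\vartheta)=\tfrac12+\tfrac12|\cos2\vartheta|\le\tfrac78+\tfrac18\cos4\vartheta.$$
For large $R$, the terms with derivatives of $\chi$ contribute at most $r^2/32$ to $D^2k[\xi,\xi]$. Thus
$$D^2k[\xi,\xi]\le r^2\big(-\tfrac1{32}+\tfrac18\cos4\vartheta\big).$$

Let $Q(\xi)=-\frac1{64}r^2\sin4\vartheta$ and $\eta=\nabla Q(\xi)$. Then $2\eta\cdot\xi^\perp=-\frac18r^2\cos4\vartheta$ and $|\eta|^2\le r^2/256$. The second derivative of $\hat H$ in the direction $(\xi,\eta)$ is

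$$D^2k[\xi,\xi]+2\eta\cdot\xi^\perp+|\eta|^2\le r^2\big(-\tfrac1{32}+\tfrac1{256}\big)\le0 .$$

So (G1) holds, and (G2) and (G3) are clear. By Theorem 1, the maximum principle is sufficient for every driver.

No transformation $p\mapsto p+\nabla\varphi$ reduces this problem to Arrow's theorem, even in the deterministic case, once $T>4\pi$. Suppose $\varphi(t,x)$ is smooth and $x\mapsto\varphi_t+\hat H(x,p+\nabla\varphi)$ is concave for all $p$ and all $t\in[0,T]$. Letting $p\to\infty$ in each direction shows that $\nabla\varphi$ is affine in $x$, with a symmetric matrix $\Sigma(t)$.

We have $k_{x_1x_1}(0)=k_{x_2x_2}(y)=\frac1{16}$. Add the two concavity inequalities at these points in these directions. The rotation terms cancel, and $\psi=\operatorname{tr}\Sigma$ satisfies
$$\dot\psi\le-\tfrac18-|\Sigma|^2\le-\tfrac18-\tfrac12\psi^2.$$
This has no solution on an interval longer than $4\pi$.

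### 3.2 Three classes of drivers

Let $dX=u\,dA+dN$ with $|u|\le1$ and $f=k(x)-\frac12u^2$. Then $\hat H=k(x)+h(p)$, where $|h'|\le1$, $0\le h''\le1$, and $h(p)=|p|-\frac12$ for $|p|\ge1$.

First take $k=\cos x$ and $g'$ bounded and Lipschitz. If $N$ is a Brownian motion in its own filtration and $A(t)=t$, the extremal is unique by [5]. It is then the optimal control given by dynamic programming.

Nevertheless, (14) has no convex solution. Letting $p\to\pm\infty$ shows that both functions $k\pm\varphi'+\frac12\varphi''$ would be concave. Their average is concave and bounded below, hence constant. Then $\varphi'$ is affine and $k$ is constant, a contradiction. By Theorem 2, some martingale driver and some concave $g$ with bounded Lipschitz derivative admit an extremal which is not optimal.

Next take $P=\frac1{10}(1+\cos x)$, and choose $k$ with
$$k''=-\big(\tfrac12P''+|P'|+P^2\big).$$
Then (14) holds with $\varphi''=P$. So the maximum principle is sufficient for all martingale drivers and all concave $g$ with Lipschitz derivative. But $k''(0)=\frac1{100}>0$, whereas the condition of Corollary 2 would make $k$ concave, since $h$ is convex. With $g=-\frac12x^2$, sufficiency therefore fails for some general driver.

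Sufficiency for Brownian motion, for all martingale drivers and for all drivers are thus three different properties.
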